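# An Inverse Theorem for Affine Algebraic Decision Diagrams (AADDs) that Are Compact under Many Variable Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which functions have a compact affine algebraic decision diagram (AADD) when the variable ordering is not chosen to suit them. Suppose that $f:\mathbb B^n\to\mathbb R$ has an AADD of size at most $s\ge n$ under a constant fraction of the orderings, and that $f$ differs from each constant on a constant fraction of its inputs. We show that $f=g+\sum_i a_ix_i$ or $f=c+g\prod_i b_i^{x_i}$, where $g$ takes only $2^{O(\log^7 s)}$ values. Consequently, under every ordering, the AADD of $f$ and the ordinary ADD of $g$ have the same size up to a quasi-polynomial factor. Neither hypothesis can be dropped. If the second is dropped but the AADD has polynomial size under all orderings, the number of values needed in the worst case is $2^{\sqrt n}$, up to polylogarithmic factors in the exponent.

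## 1 Introduction

The AADDs of Sanner and McAllester [1] extend algebraic decision diagrams (ADDs) [2] by placing an increasing affine map on each edge. There are two simple ways to turn a function $g$ with a small ADD into one with a small AADD and, typically, an exponential ADD:

1. Add one additive term:
$$f=g+\sum_i a_ix_i. \tag{1}$$
2. Multiply by one multiplicative term and shift:
$$f=c+g\prod_i b_i^{x_i},\qquad b_i>0. \tag{2}$$

Both work under any ordering that suits $g$. Under a carefully chosen ordering, AADDs can do much more. They can be additive in one context and multiplicative in another. They can also nest the two operations, as in the discounted reward $\sum_i r_ix_i\prod_{j<i}\beta_j^{x_j}$, which needs one node per variable in the order $x_1,\dots,x_n$.

In probabilistic inference, however, one ordering must serve all the factors of a model, so a given factor cannot expect to receive its preferred one. What can an AADD compress then?

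We show that (1) and (2) are essentially the only possibilities. If a constant fraction of the orderings give a compact AADD and the function is not almost constant, then a single additive or multiplicative term accounts for the entire advantage over ADDs, up to a quasi-polynomial factor (Theorems 5.1 and 5.2).

## 2 AADDs and Moves

Let $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$ and $p\in\mathbb B^S$, the *cofactor* $f_p$ is the function of the remaining variables obtained by substituting $p$. An *$N$-decomposition* of $f$ is an identity (1) or (2) in which $g$ takes at most $N$ values.

Let $\mathcal G$ be the group of maps $u\mapsto\alpha+\beta u$ with $\beta>0$. A *move* on $S$ with *label* $\varphi\in\mathcal G$ is a pair $p\to p'$ of assignments to $S$ such that $f_{p'}=\varphi\circ f_p$. Moves can be reversed and composed, so they partition $\mathbb B^S$ into *classes*. We write $\Gamma(S)$ for the set of all labels of moves on $S$. Two facts are immediate:

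- **(M1)** A move on $S$ extends to any superset by appending the same values to both sides. Hence $\Gamma$ is monotone.
- **(M2)** Let $u$ assign a set $D$ disjoint from $S$. The moves of $f_u$ on $S$ are exactly the moves $(p,u)\to(p',u)$ of $f$. By (M1), for any $D'\subseteq D$, the function $f_u$ has at most as many classes on $S$ as $f$ has on $S\cup D'$.

The *size* of a diagram is its number of nodes, terminals included.

**Lemma 2.1.** *Let $w$ be the largest number of classes on an initial segment of an ordering. The size of the AADD under that ordering lies between $w$ and $(n+1)w$. The same holds for the ADD, with distinct cofactors in place of classes.*

*Proof.* By canonicity [1, Lemma 2.2], the AADD nodes are the normalizations of the cofactors on initial segments. Two cofactors have the same normalization exactly when they differ by an element of $\mathcal G$. The ADD nodes are the cofactors themselves. ∎

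A *basic group* is a commutative group $H=\{\tau_d:d\in\mathbb R\}$ of one of two kinds:

$$\text{translations: }\tau_d(u)=u+d,\qquad\text{scalings about }c:\ \tau_d(u)=c+e^d(u-c).$$

Thus $f$ has an $N$-decomposition if $x\mapsto\tau_{L(x)}(f(x))$ takes at most $N$ values for some basic group and some linear function $L$.

**Lemma 2.2.** *Every $\varphi\ne\mathrm{id}$ in $\mathcal G$ lies in a unique basic group, which consists of the elements that commute with $\varphi$. If $S$ and $T$ are disjoint, every element of $\Gamma(S)$ commutes with every element of $\Gamma(T)$.*

*Proof.* A map commuting with a nontrivial translation has slope 1. Any other $\varphi\neq\mathrm{id}$ has a unique fixed point, which a map commuting with $\varphi$ must fix.

Now let $p\to p'$ on $S$ and $u\to u'$ on $T$ have labels $\varphi$ and $\psi$. Then $\varphi\psi\circ f_{p,u}=f_{p',u'}=\psi\varphi\circ f_{p,u}$. The maps $\varphi\psi$ and $\psi\varphi$ have the same slope and agree at a point, so they are equal. ∎

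Fix $s\ge n\ge2$. A set is *narrow* if it has at most $s$ classes, and an ordering is *good* if all its initial segments are narrow. Our working assumption is:

$(*)$ *At least a fraction $\delta>0$ of the orderings are good.*

By (M2), every cofactor of $f$ inherits $(*)$. A *$\lambda$-random set* contains each variable independently with probability $\lambda$. It can be generated as an initial segment of a uniformly random ordering, so under $(*)$ it is narrow with probability at least $\delta$.

## 3 Related Work

Diagrams with additive, multiplicative and affine edge labels appear in [3], [4] and [1, 5] respectively. Fargier, Marquis and Schmidt [6] showed that, under a fixed ordering, affine labels are strictly more succinct than either kind alone. Their operations are mapped in [7], and diagrams modulo other groups are compared in [8]. Good behavior under most orderings is strictly weaker than good behavior under all of them, even for Boolean diagrams [9].

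The closest result comes from utility theory. Having one class on every set is *mutual utility independence*, and Keeney [10] proved that it forces (1) or (2) with $g$ constant. Lemma 2.2 is a form of the consistency argument behind that theorem. Szegedy [11] characterized the Boolean functions with boundedly many cofactors on every set by means of commutative monoids. Our setting differs from these in two ways: 1) the number of classes may grow polynomially or faster, and 2) it is bounded only along a fraction of the orderings.

Besides Chernoff bounds, we use two published results:

- **Steinitz lemma** [12]. Vectors of norm at most 1 in a $t$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $t$. We use it to bound intermediate states, as is done in integer programming [13].
- **Pajor's lemma** [14]. A set $X\subseteq\mathbb B^n$ shatters at least $|X|$ subsets of $[n]$. Here $X$ *shatters* $Y$ if every assignment to $Y$ extends to a member of $X$.

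The amplification step in Lemma 4.1 is that of Bollobás and Thomason [15].

## 4 Constructions

We first decide between addition and multiplication. We then find the coefficients of $L$ on a random set of variables, and finally glue such sets together.

### 4.1 Choosing the group

Given a basic group $H$, call a set $Y$ *free* if $\tau_d\circ f_p\ne f_p$ for all $p\in\mathbb B^Y$ and $d\ne0$. For translations, every set is free. For scalings about $c$, the free sets are those shattered by $\{x:f(x)\ne c\}$. Call $Y$ *regular* if it is free and $\Gamma(Y)\subseteq H$.

**Lemma 4.1.** *Let $0<\gamma,\delta\le1$, and suppose that $f$ differs from each constant on at least a fraction $\gamma$ of its inputs. Let $K=\lceil(8/\delta)\ln(16/(\gamma\delta))\rceil$. For some basic group, a $1/(4K)$-random set is regular with probability at least $1-\delta/4$.*

*Proof.* Suppose that a family closed under subsets contains a $\lambda$-random set with probability at least $\varepsilon$. A union of $K$ independent $(\lambda/K)$-random sets is a random set of density at most $\lambda$. If the union belongs to the family, so do all $K$ sets. Hence a $(\lambda/K)$-random set belongs to the family with probability at least

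$$\varepsilon^{1/K}\ge1-\ln(1/\varepsilon)/K. \tag{3}$$

Call $Y$ *inert* if $\Gamma(Y)=\{\mathrm{id}\}$. Inert sets are regular for the translation group. So if a $1/4$-random set is inert with probability at least $\delta/16$, then (3) finishes the proof.

Otherwise let $Y,Z$ be independent $1/2$-random sets. With probability at least $1-\delta/8$, neither $Z\setminus Y$ nor $[n]\setminus(Z\cup Y)$ is inert. Fix a $Z$ for which this probability, taken over $Y$, is still at least $1-\delta/8$.

Then $\Gamma([n]\setminus Z)$ has a nonidentity element. Let $H$ be its basic group. Lemma 2.2 gives $\Gamma(Z)\subseteq H$. Whenever $Z\setminus Y$ is not inert, $\Gamma(Z\setminus Y)$ therefore contains a nonidentity element of $H$, and Lemma 2.2 gives $\Gamma(Y)\subseteq H$. By monotonicity, a $1/(4K)$-random set also has all its labels in $H$ with probability at least $1-\delta/8$.

It remains to check freeness when $H$ consists of scalings about $c$. By Pajor's lemma, a $1/2$-random set is free with probability at least $\gamma$. By (3) and monotonicity, a $1/(4K)$-random set is free with probability at least $1-\delta/8$. ∎

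### 4.2 Counters

Sections 4.2–4.4 remain valid if $\mathcal G$ is replaced by the translation group in all definitions, with $H=\mathcal G$. We use this variant in Theorem 5.3. Set

$$k=\lceil8\ln(2s)\rceil,\qquad t=k-1,\qquad q=\lceil128k^5/\delta\rceil.$$

In this subsection, moves refer to an arbitrary function $h$.

- A *relay* for a variable $j$ and a value $b$ is an assignment $\omega$ to $t$ other variables that admits a move $(\omega,x_j=b)\to(\omega',x_j=1-b)$. We *fire* the relay by making this move.
- A variable $j$ is *supported* in a set $P$ if, for both values $b$ and every set $X$ of at most $2t^3$ variables, some relay for $(j,b)$ lies within $P\setminus X$.
- Let $\rho$ assign $t$ variables of $P$. A variable $i\notin P$ is *served* by $(P,\rho)$ if, for some $b$, there is a move $(\rho,x_i=b)\to(\rho',x_i=1-b)$ such that $\rho'$ differs from $\rho$ only on variables supported in $P$.

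**Lemma 4.2.** *Given $h$, $P$ and $\rho$, there is an assignment $\sigma$ to $P$ with the following property. Let $F$ be any set of served variables such that $\Gamma(P\cup F)$ lies in a basic group. Then there are a linear function $A$ on $\mathbb B^F$ and a map $\kappa$ on $\mathbb B^F$ with at most $(n+1)^t$ values such that $\tau_{A(y)}\circ h_{\sigma,y}$ depends only on $\kappa(y)$.*

*Proof.* Let $W$ be the domain of $\rho$, and let $J\subseteq W$ consist of its supported variables. For each $j\in J$ and each value $b$, choose $t$ relays for $(j,b)$, all on pairwise disjoint subsets of $P\setminus W$. A greedy choice works, because at most $t+(2t^2-1)t=2t^3$ variables need to be avoided at any time. Let $\sigma$ agree with $\rho$ and these relays, and be zero elsewhere.

The relays of $j$ form a counter with positions $-t,\dots,t$. At position $m\ge0$, exactly the first $m$ relays for $(j,1-\rho_j)$ have been fired. At position $-m$, exactly the first $m$ relays for $(j,\rho_j)$ have been fired. For $-t\le m<t$, firing one relay or undoing one firing gives a move

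$$(\text{position }m,\ x_j=1-\rho_j)\ \to\ (\text{position }m+1,\ x_j=\rho_j).$$

Choose $D_j$ so that this move has label $\tau_{D_j(m+1)-D_j(m)}$. For a vector $v$ of positions, put $D(v)=\sum_jD_j(v_j)$.

For $i\in F$, fix a move that serves it. Say that it starts from $x_i=b_i$, has label $\tau_{a_i}$, and changes the variables of $W$ indicated by $u_i\in\{0,1\}^J$. Follow it by one counter move for each changed variable. This restores $\rho$ and gives a move

$$(\rho,\ v,\ x_i=b_i)\ \to\ (\rho,\ v+u_i,\ x_i=1-b_i) \tag{4}$$

with label $\tau_{a_i+D(v+u_i)-D(v)}$. This move and its reverse are available whenever $v$ and $v+u_i$ lie in $[-t,t]^J$.

Define $\kappa(y)=\sum_{i:y_i=b_i}u_i$ and $A(y)=\sum_{i:y_i=b_i}a_i$, and suppose that $\kappa(y)=\kappa(y')$. To turn $y$ into $y'$, apply (4) or its reverse once for each coordinate where they differ. The counter increments $\pm u_i$ sum to zero and have maximum norm at most 1. By the Steinitz lemma we can order them so that the counters, starting at zero, stay in $[-t,t]^J$.

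The counters end at zero, so $\sigma$ is restored and the $D$ terms cancel. Hence $h_{\sigma,y'}=\tau_{A(y)-A(y')}\circ h_{\sigma,y}$. Dropping the constant term of $A$ makes it linear and preserves this identity. ∎

**Lemma 4.3.** *Let $Q$ be a set of $q+1$ variables, a fraction $\beta$ of whose $k$-subsets are narrow. Choose $i\in Q$ uniformly, and then a uniformly random assignment $\rho$ to a uniformly random $t$-subset of $Q\setminus\{i\}$. Then $i$ is served by $(Q\setminus\{i\},\rho)$ with probability at least $\beta/8-\delta/32$.*

*Proof.* Choose uniformly a $k$-set $T\subseteq Q$, an assignment $p\in\mathbb B^T$, a member $p'$ of the class of $p$, and a variable $i\in T$. Let $\rho$ be the restriction of $p$ to $T\setminus\{i\}$. This gives the required distribution of $(i,\rho)$. Also, $(T,p')$ has the same distribution as $(T,p)$.

A Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. For fixed $T$, a class $C$ therefore contributes at most

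$$\frac{|C|}{2^k}\cdot\frac{2^ke^{-k/8}}{|C|}=e^{-k/8}$$

to the probability that $p$ and $p'$ are within distance $k/4$. If $T$ is narrow, the total is at most $se^{-k/8}\le1/2$. Thus $\Pr[p_i\ne p_i']\ge\beta/8$.

Call $(j,b)$ *weak* if some set $X_{j,b}$ of at most $2t^3+1$ variables meets every relay for $(j,b)$ that lies within $Q$. If $p_j\ne p'_j$, the restriction of $p$ to $T\setminus\{j\}$ is a relay for $(j,p_j)$. Conditioned on $j\in T$ and on $p_j$, the set $T\setminus\{j\}$ meets any fixed set of at most $2t^3+1$ variables with probability at most $t(2t^3+1)/q\le2k^4/q$. The same applies to $p'$.

Hence, except with probability $4k^5/q\le\delta/32$, no variable changed by $p\to p'$ has a weak value. A variable with no weak value is supported in $Q\setminus\{i\}$. If in addition $p_i\ne p'_i$, the move $p\to p'$ serves $i$. ∎

### 4.3 Sweep

Given $H$, call a set $S$ *$N$-tame* if, for some linear $A$ on $\mathbb B^S$, there are at most $N$ distinct functions $\tau_{A(y)}\circ f_y$ with $y\in\mathbb B^S$.

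To find tame sets, we spend a small random portion of the variables on counters. For $0<\theta\le1/4$, put

$$r=\lceil(32/\delta)\ln(4n/\delta)\rceil,\qquad n_0=2qr/\theta.$$

**Algorithm 1: Sweep**

1. Give each variable an independent uniform *time* in $[0,1]$. Set $h:=f$ and $U:=[n]$.
2. For $\ell=1,\dots,r$, let $C$ be the set of variables with times in $[(\ell-1)\theta/r,\ell\theta/r)$, and do the following.
   - Fix the variables of $C\setminus U$ to zero in $h$. Call the result $h_\ell$.
   - If $|U|<n_0$ or $|C\cap U|<q$, set $F_\ell:=\emptyset$.
   - Otherwise let $P$ be the $q$ earliest variables of $U$, and draw a uniformly random assignment $\rho$ to a uniformly random $t$-subset of $P$. Let $F_\ell$ be the set of variables in $U\setminus P$ served by $(P,\rho)$ for $h_\ell$. Fix $P$ to the assignment $\sigma$ of Lemma 4.2.
   - Fix the rest of $C$ to zero, let $h$ be the resulting function, and remove $C\cup F_\ell$ from $U$.
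3. Return the set $S$ of variables with times in $[\theta,2\theta)$, and the assignment $z$ made to the variables with times below $\theta$.

**Lemma 4.4.** *Under $(*)$, Sweep ends with $|U|<n_0$ with probability at least $1-\delta/4$.*

*Proof.* Condition on the history before a round in which $|U|\ge n_0$. The remaining times are independent and uniform on the remaining interval, so $|C\cap U|$ is binomial with mean at least $2q$. Therefore

$$\varepsilon:=\Pr[\,|C\cap U|<q\,]\le e^{-q/4}\le\delta/64.$$

Let $\beta$ be the fraction of $k$-subsets of $U$ that are narrow for $h_\ell$, and let $T$ be the $k$ earliest variables of $U$. The function $h_\ell$ depends only on times outside $U$. Thus $T$ is a uniform $k$-subset independent of $h_\ell$, and $\mathbb E\beta$ is the probability that $T$ is narrow for $h_\ell$.

The cofactor $h$ inherits $(*)$, so the order of the remaining times is good for $h$ with probability at least $\delta$. If it is good and $T\subseteq C$, the shortest initial segment containing $T$ is narrow and lies in $T\cup(C\setminus U)$. Then $T$ is narrow for $h_\ell$ by (M2). Hence $\mathbb E\beta\ge\delta-\varepsilon$.

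For the analysis, define $P$ and $\rho$ even when $|C\cap U|<q$, and choose $i$ uniformly in $U\setminus P$. The set $Q=P\cup\{i\}$ is a uniform $(q+1)$-subset of $U$ independent of $h_\ell$, and $i$ is uniform in $Q$. Averaging Lemma 4.3 gives

$$\Pr[i\in F_\ell]\ge\frac{\delta-\varepsilon}{8}-\frac{\delta}{32}-\varepsilon\ge\frac{\delta}{16}.$$

As $|U|\ge2q$, we obtain $\mathbb E|F_\ell|\ge\delta|U|/32$. Each round therefore multiplies the expectation of $|U|\cdot\mathbf 1[|U|\ge n_0]$ by at most $1-\delta/32$. After $r$ rounds this expectation is at most $ne^{-\delta r/32}\le\delta/4$. ∎

**Lemma 4.5.** *Assume $(*)$, and suppose that a $2\theta$-random set is regular for $H$ with probability at least $1-\delta/4$. Then a $\theta$-random set is $N_1$-tame with probability at least $\delta/2$, where $N_1=s\,2^{n_0}(n+1)^{tr}$.*

*Proof.* Run Sweep, and let $Y$ be the set of variables with times below $2\theta$. The returned set $S$ is $\theta$-random. With probability at least $\delta-\delta/4-\delta/4$, the set $S$ is narrow, $Y$ is regular, and the final $U$ has fewer than $n_0$ elements. Assume all three.

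Apply Lemma 4.2 to $h_\ell$ and each nonempty $F_\ell\cap S$. This is allowed because, by (M2), the labels involved lie in $\Gamma(Y)\subseteq H$. We obtain functions $A_\ell$ and $\kappa_\ell$. Put $A=\sum_\ell A_\ell$.

The sets $F_\ell\cap S$ and $U\cap S$ partition $S$. Define the *signature* of $y\in\mathbb B^S$ to consist of all the values $\kappa_\ell(y)$ together with the restriction of $y$ to $U\cap S$. There are at most $2^{n_0}(n+1)^{tr}$ signatures. If $y$ and $y'$ have the same signature, changing one block $F_\ell\cap S$ at a time gives

$$\tau_{A(y')}\circ f_{y',z}=\tau_{A(y)}\circ f_{y,z}. \tag{5}$$

Suppose that $y$ and $y'$ also lie in the same class on $S$. Since $\Gamma(S)\subseteq H$, there is a $d$ with

$$\tau_{A(y')}\circ f_{y'}=\tau_d\circ\tau_{A(y)}\circ f_y.$$

Substituting $z$ and comparing with (5) shows that $\tau_d\circ f_{y,z}=f_{y,z}$. Now $(y,z)$ is an assignment to the free set $Y$, so $d=0$. Thus $\tau_{A(y)}\circ f_y$ is determined by the class and the signature of $y$. ∎

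### 4.4 Gluing

Different tame sets may prescribe different coefficients for the same variable. It turns out that we need not reconcile them.

**Lemma 4.6.** *Let $S_j$ be $M_j$-tame for $j=1,\dots,m$, all for the same $H$, and suppose that these sets cover all but $e$ variables. Then, for some linear $L$, the function $G(x)=\tau_{L(x)}(f(x))$ takes at most $2^e\prod_jM_j$ values.*

*Proof.* Let $B_j=S_j\setminus(S_1\cup\dots\cup S_{j-1})$. On $B_j$, give $L$ the coefficients of the function $A_j$ witnessing that $S_j$ is tame. Give it coefficient zero on uncovered variables.

Fix an assignment $u$ to $B_1\cup\dots\cup B_{j-1}$, and let $u'$ be its restriction to $S_j$. For $y\in\mathbb B^{B_j}$, the cofactor $G_{u,y}$ is obtained from $\tau_{A_j(u',y)}\circ f_{u',y}$ by substituting the rest of $u$ and applying, pointwise, elements of $H$ that do not depend on $y$. So there are at most $M_j$ such cofactors for each $u$.

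By induction, $G$ has at most $M_1\cdots M_j$ distinct cofactors on $B_1\cup\dots\cup B_j$. Each of the final cofactors takes at most $2^e$ values. ∎

**Lemma 4.7.** *Under the hypotheses of Lemma 4.5, there is a linear $L$ such that $\tau_{L(x)}(f(x))$ takes $2^{O(\delta^{-2}\theta^{-2}\log^7s)}$ values.*

*Proof.* We may assume $\delta\ge1/n$, since otherwise the trivial bound $2^n$ suffices. Then $q=O(\delta^{-1}\log^5s)$ and $r=O(\delta^{-1}\log s)$, so $\log N_1=O(\delta^{-2}\theta^{-1}\log^6s)$.

Choose $N_1$-tame sets greedily, and let $R$ be the set of uncovered variables. A $\theta$-random set covers fewer than $\theta|R|/2$ of them with probability at most $e^{-\theta|R|/8}$. This is below $\delta/2$ while $|R|>(8/\theta)\ln(2/\delta)$. In that range, Lemma 4.5 therefore supplies a tame set covering at least a fraction $\theta/2$ of $R$.

After $O(\theta^{-1}\log n)$ choices, only $O(\theta^{-1}\log s)$ variables remain. Apply Lemma 4.6. ∎

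## 5 Theoretical Results

We can now prove the inverse theorem and translate it into a comparison of diagram sizes. All implied constants are absolute.

**Theorem 5.1.** *Let $2\le n\le s$ and $0<\gamma,\delta\le1$. Suppose that $f:\mathbb B^n\to\mathbb R$ has an AADD of size at most $s$ under at least a fraction $\delta$ of the orderings, and differs from each constant on at least a fraction $\gamma$ of its inputs. Then $f$ has an $N$-decomposition with*

$$\log N=O\!\left(\delta^{-4}\,\log^2\frac{2}{\gamma\delta}\,\log^7s\right).$$

*Proof.* Lemma 2.1 gives $(*)$. Take $H$ and $K$ from Lemma 4.1, and apply Lemma 4.7 with $\theta=1/(8K)$. ∎

The bound remains quasi-polynomial in $s$ as long as $1/\delta$ and $\log(1/\gamma)$ are polylogarithmic in $s$.

**Theorem 5.2.** *Let $g$ come from an $N$-decomposition of $f$. Under every ordering,*

$$\frac{|\mathrm{ADD}(g)|}{(n+1)N^2}\ \le\ |\mathrm{AADD}(f)|\ \le\ (n+1)\,|\mathrm{ADD}(g)|.$$

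*Proof.* If $g_p=g_{p'}$, then $f_p$ and $f_{p'}$ differ by an element of $\mathcal G$. Lemma 2.1 gives the upper bound.

For the lower bound, fix a class on an initial segment, with representative cofactor $F$. For $p$ in this class, $g_p(z)$ has the form

$$\alpha+\beta F(z)-\sum_i a_iz_i\qquad\text{or}\qquad(\alpha+\beta F(z))\prod_i b_i^{-z_i},$$

where only $\alpha$ and $\beta$ depend on $p$. Hence $g_p$ is determined by its values at two fixed points where $F$ differs, or at one point if $F$ is constant. Each class thus gives at most $N^2$ cofactors of $g$. Apply Lemma 2.1. ∎

When all orderings are good, a weaker conclusion holds with no assumption on $\gamma$.

**Theorem 5.3.** *Let $2\le n\le s$. If $f$ has an AADD of size at most $s$ under every ordering, then it has an $N$-decomposition with $\log N=O(\sqrt n\log^7s)$.*

*Proof.* We may assume that $f$ is not constant. Then $\emptyset$ is inert, whereas $[n]$ is not, because a constant cofactor is fixed by nontrivial scalings. Let $m$ be least such that $[m]$ is not inert, and let $H$ be the basic group of a nonidentity element of $\Gamma([m])$.

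Every set is narrow. For any $S$, the set $S\cap[m-1]$ is inert, and $\Gamma(S\setminus[m])\subseteq H$ by Lemma 2.2. Moving to class representatives on these two parts shows that $S$ has at most $2s^2$ classes even when only labels in $H$ are allowed.

We claim that every free set $Y$ of at least two variables is $2^{O(\log^7s)}$-tame. Define $\Phi:\mathbb B^Y\to\mathbb R$ by $\Phi(y)=\min f_y$ if $H$ consists of translations, and by $\Phi(y)=\ln\max|f_y-c|$ if it consists of scalings about $c$. Freeness makes $\Phi$ finite.

A move of $f$ on a subset of $Y$ with label $\tau_d$ is a move of $\Phi$ with label $u\mapsto u+d$. So $\Phi$ has at most $2s^2$ translation classes on every set. Apply Lemma 4.7 to $\Phi$, with translations as the only labels, $\delta=1$, $\theta=1/4$, and $2s^2$ in place of $s$. Every set is regular in this setting. We obtain a linear $A$ such that $\Phi+A$ takes $2^{O(\log^7s)}$ values.

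If $\tau_{A(y')}\circ f_{y'}=\tau_d\circ\tau_{A(y)}\circ f_y$, then $d=(\Phi+A)(y')-(\Phi+A)(y)$. Thus $\tau_{A(y)}\circ f_y$ is determined by the $H$-class of $y$ and the value $(\Phi+A)(y)$, which proves the claim.

Now remove disjoint free sets of size $\lceil\sqrt n\rceil$ for as long as possible. At most $\sqrt n$ are removed. Let $R$ be the remainder.

For translations, $|R|<\lceil\sqrt n\rceil$. For scalings, the set of $p\in\mathbb B^R$ with $f_p\not\equiv c$ shatters no set of size $\lceil\sqrt n\rceil$, so by Pajor's lemma it has at most $(n+1)^{\sqrt n}$ members. In both cases $R$ is $((n+1)^{\sqrt n}+1)$-tame, with $A=0$. Lemma 4.6 completes the proof. ∎

## 6 Lower Bounds

Three examples show the limits of these theorems. They rely on two observations.

**(L1)** Suppose that $f$ takes $M$ values on a subcube and vanishes on a parallel subcube. Then any $N$-decomposition of form (1), or of form (2) with $c\ne0$, has $N^2\ge M$. Indeed, on the second subcube the sum equals $-g$, or the product equals $-c/g$, so it takes at most $N$ values there. Passing to the first subcube changes it only by a constant summand or factor.

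**(L2)** If the subset products of some positive numbers take at most $M$ values, then their logarithms span a space of dimension at most $\log_2M$ over $\mathbb Q$.

Throughout, $m\ge3$ and the $\pi_i$ are distinct primes.

### 6.1 Few good orderings

Let $f=x_0\sum_{i=1}^m\alpha_ix_i$, with positive and algebraically independent $\alpha_i$. We can take $\gamma=1/4$. An initial segment containing $x_0$ has at most two classes. So the AADD has polynomial size whenever $x_0$ is among the first $\lfloor\log_2m\rfloor$ variables, which gives $\delta=\Theta((\log m)/m)$.

By (L1), $N\ge2^{m/2}$ unless the decomposition has form (2) with $c=0$. In that case, the $2^m-1$ nonzero subset sums lie in a multiplicative group with at most $N+m+1$ generators. They are multiplicatively independent, by unique factorization in $\mathbb Q[\alpha_1,\dots,\alpha_m]$. Hence $N\ge2^m-m-2$.

In all cases $\log N=\Omega(m)=\Omega(\delta^{-1}\log s)$. A polynomial dependence on $1/\delta$ in Theorem 5.1 is therefore necessary.

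### 6.2 Almost constant functions

For $x,z\in\mathbb B^m$, let $f(x,z)$ equal $\prod_i\pi_i^{x_i}$ if $z$ is all zeros, 1 if $z$ is all ones, and 0 otherwise. Here $\gamma=2^{1-m}$. An initial segment containing a $z$ variable has at most three classes. With probability at least $1-1/m$, such a variable occurs among the first $\lceil\log_2m\rceil$, and the AADD then has polynomial size.

By (L1), it suffices to consider form (2) with $c=0$. The subset products of the numbers $\pi_i/b_i$ take at most $N$ values, and so do those of the numbers $1/b_i$. Logarithms of primes are independent over $\mathbb Q$, so (L2) gives $m\le2\log_2N$.

Thus $\log N=\Omega(\log(1/\gamma))$ even though almost all orderings are good. This also shows that Theorem 5.3 does not extend from all orderings to almost all.

### 6.3 All orderings

Arrange $n=m^2$ variables in a square grid, and define

$$f(x)=\begin{cases}1&\text{if the ones of }x\text{, if any, lie in one column},\\ \prod_i\pi_i^{x_i}&\text{if }x\text{ has at least two ones, all in one row},\\ 0&\text{otherwise.}\end{cases}$$

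On any set, at most $n+1$ assignments have fewer than two ones. The others fall into at most one class per row, one per column, and the zero class. So the AADD has size $O(n^2)$ under every ordering.

On the subcube where only the first row may be nonzero, $f$ takes $2^m-m$ values. Setting two cells outside that row to 1, in different rows and columns, gives a parallel subcube on which $f$ vanishes. By (L1), $N^2\ge2^m-m$ unless the decomposition has form (2) with $c=0$.

In that case, apply (L2) to the numbers $1/b_i$ in each column and to the numbers $\pi_i/b_i$ in each row. Each of these $2m$ families has at most $N+m+1$ subset products, and the span of all their logarithms contains every $\ln\pi_i$. Hence

$$m^2\le2m\log_2(N+m+1).$$

So $\log N=\Omega(\sqrt n)$, and Theorem 5.3 is tight up to its logarithmic factor.

## 7 Concluding Remarks

We have shown that a function that is not almost constant, and has a compact AADD under a constant fraction of the orderings, is an ADD combined with one additive or one shifted multiplicative term, at quasi-polynomial cost. For functions that are not almost constant, any exponential saving beyond this requires an ordering suited to the function.

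These are asymptotic existence results for exact real weights. We have not optimized the exponent 7, and we give no efficient algorithm for finding the decomposition. We do not know whether $N$ can be made polynomial in $s$ when $\gamma$ and $\delta$ are constant.
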